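\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath}
\usepackage{enumitem}
\usepackage[T1]{fontenc}

\DeclareMathOperator{\dg}{diag}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\trdeg}{trdeg}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ray}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newproof{proof}{Proof}

\begin{document}

\begin{frontmatter}

\title{Port-Hamiltonian systems with a moving interface: persistent analytic motion destabilizes almost every lossless two-medium waveguide}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study two homogeneous one-dimensional media, with different wave speeds and different impedances, that meet at an interface in prescribed subsonic motion. The motion is bounded and holomorphic in a strip around the time axis, and it need not be periodic. For each such motion and almost every position of the two end points, we prove that the lossless system has exponentially growing solutions if and only if the upper mean square velocity of the interface is positive. The instability survives sufficiently small damping. For nonconstant finite sums of harmonic motions that avoid two explicit antiresonances, the lossless system has unbounded solutions in every geometry, and exponentially growing ones for all but countably many total lengths. For small harmonic vibrations of a membrane between two acoustic waveguides with incommensurable travel times, we derive an explicit lower bound for the growth rate.
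\end{abstract}

\end{frontmatter}

\section{Introduction}

For a port-Hamiltonian system on an interval, stability can be read off from the ports. Passive boundary conditions give a contraction semigroup, and sufficient dissipation at one end gives exponential decay \cite{JZ}. Diagne and Maschke \cite{DM} extended the modeling framework to two systems of conservation laws that meet at an interface $z=l(t)$. For constant $l$, Kilian, Maschke, Mironchenko and Wirth \cite{KMMW} characterized contractivity and gave conditions for exponential stability. They proposed this theory as the reference case for moving interfaces, and in \cite{KMMW23} they obtained Kato stability on bounded time intervals in a special situation. Solutions across a subsonic interface can be constructed by hyperbolic methods, see \cite{IL} for a general theory. The question that we address concerns their long-time behavior: which motions of the interface preserve the stability of the stationary system?

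For a perfectly reflecting wall in periodic motion, the corresponding question is well understood \cite{Cooper,DDG,LP}. Successive reflection times are the iterates of one circle map. The energy grows exponentially in resonance intervals, where this map has attracting periodic orbits, and it stays bounded on a set of parameters of positive measure. Quasi-periodic walls are considered in \cite{PLV}. Limit cycles of rays also explain the accumulation of energy in materials that vary in space and time \cite{LW,DH}. These results suggest that an interface is harmless if its motion avoids resonances, and that an irregular motion has to be examined case by case.

\textbf{Contribution.} We show that a partially reflecting interface behaves in a different and much more uniform way. Consider two homogeneous media on $(a,l(t))$ and $(l(t),b)$ with different speeds and different impedances. Let $l$ be any subsonic motion that is bounded and holomorphic in a strip. It may be periodic, quasi-periodic, chaotic, or an arbitrary bounded band-limited signal. Theorem~\ref{thm:main} states that, for almost every $(a,b)$, the lossless system has exponentially growing finite-energy solutions if and only if
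\begin{equation}\label{eq:persistent}
\limsup_{t\to\infty}\frac1t\int_0^t\dot l(r)^2\,dr>0 .
\end{equation}
We call such motions \emph{persistent}. The instability remains under sufficiently small damping, so it occurs in systems that are exponentially stable for every frozen position of the interface. The theorem also shows that, for almost every $(a,b)$, all solutions of the lossless system can be bounded only if $\dot l(t)\to0$. It covers both the Rankine--Hugoniot conditions and the frozen-time interface conditions suggested in \cite{KMMW}.

The exceptional null set cannot be removed (Proposition~\ref{prop:trochoid}). For finite sums of harmonic motions we describe it more precisely. Apart from two explicit antiresonances, there are unbounded solutions in \emph{every} geometry, and exponentially growing ones for all but countably many values of $b-a$ (Theorem~\ref{thm:harmonic}).

The mechanism is the splitting of rays at the interface. For classical particles, splitting and remixing of an ensemble is a known source of exponential Fermi acceleration \cite{STR,GRST}. For random diffeomorphisms, nonzero Lyapunov exponents follow from the absence of an invariant measure \cite{Furstenberg,Baxendale,Malicet}. Our use of half-densities goes back to Furstenberg \cite{Furstenberg}, and it has been adapted to non-stationary matrix products by Goldsheid \cite{Goldsheid}. Two further difficulties arise in the present deterministic problem. First, the fragments of a wave interfere, so that squared amplitudes are not probabilities. Second, invariant measures have to be excluded for a \emph{given} motion, which we are not free to perturb. We resolve the first by analytic continuation in the geometry and, for harmonic motions, by Ax's theorem on functional transcendence \cite{Ax}. We resolve the second by a linear recurrence that holds on the support of an invariant measure.

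\textbf{Structure of the paper.} Section~\ref{sec:model} introduces the model and reduces it to a difference equation. In Section~\ref{sec:comparison}, we bound its growth from below by the decay of an auxiliary dissipative system. The main theorem is proved in Section~\ref{sec:instability}, and Section~\ref{sec:harmonic} treats sums of harmonic motions. In Section~\ref{sec:example}, we estimate the growth rate for two acoustic waveguides. Section~\ref{sec:conclusions} discusses the limits of the results.

\paragraph*{Notation}
The state space is $X=L^2([a,b],\R^2)$, and $\|\cdot\|$ denotes $L^2$-norms and the induced operator norms. We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure, and $\one$ for the vector or function all of whose entries equal one. The translates of a function $l$ on $\R$ are $l_r:=l(r+\cdot)$. Positive constants $c,C$ may change from line to line and never depend on time.

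\section{Port-Hamiltonian Systems with a Moving Interface}\label{sec:model}

\subsection{Model Description}

The indices $i=1,2$ refer to the left and to the right medium. Medium $i$ has wave speed $c_i>0$ and impedance $Z_i>0$. The following assumptions are in force in the whole paper.
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} $c_1\ne c_2$ and $Z_1\ne Z_2$.
\item\label{A2} The function $l\colon\R\to\R$ has a bounded holomorphic extension to a strip around $\R$, and $\sup_{\R}|\dot l|<\min\{c_1,c_2\}$.
\end{enumerate}
A function as in \ref{A2} is called a \emph{motion}. A \emph{geometry} for $l$ is a pair $(a,b)$ with $a<\inf l$ and $\sup l<b$. Subject to the speed limit, \ref{A2} holds for bounded band-limited signals and for analytic outputs of complete trajectories in compact invariant sets of analytic differential equations.

The \emph{hull} $\mathcal H$ of $l$ is the closure of $\{l_r: r\in\R\}$ under locally uniform convergence. By Montel's theorem, $\mathcal H$ is compact and metrizable, it consists of motions, and convergence in $\mathcal H$ implies locally uniform convergence of the derivatives. A geometry for $l$ is a geometry for every element of $\mathcal H$.

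On $a<z<l(t)$ and on $l(t)<z<b$, respectively, we consider
\begin{equation}\label{eq:pde}
\frac{\partial x}{\partial t}=P_1\frac{\partial}{\partial z}(\mathcal Q_ix),\qquad
P_1=\begin{bmatrix}0&-1\\-1&0\end{bmatrix},\qquad
\mathcal Q_i=c_i\begin{bmatrix}Z_i&0\\0&Z_i^{-1}\end{bmatrix}.
\end{equation}
The efforts are $(p,v)^\top:=\mathcal Q_ix$. The Hamiltonian, with density $\frac12x^\top\mathcal Q_ix$, is equivalent to $\|x\|^2$ uniformly in $t$.

Fix $\sigma\in\{0,1\}$, and let $p_i$ and $v_i$ be the traces of $p-\sigma\dot lx_2$ and $v-\sigma\dot lx_1$ at the interface, taken from medium $i$. We close the interface and boundary ports by
\begin{gather}
f_I:=v_1=v_2,\qquad e_I:=p_1-p_2=R_If_I,\label{eq:interface}\\
p(a,t)=-R_av(a,t),\qquad p(b,t)=R_bv(b,t),\label{eq:boundary}
\end{gather}
where $R_I\in[0,\infty)$ and $R_a,R_b\in[0,\infty]$. An infinite resistance means $v=0$. For $\sigma=0$, \eqref{eq:interface} is the condition of \cite{KMMW}, with $r=1/R_I$, imposed at the current position of the interface. For $\sigma=1$, the port variables are the fluxes through the moving interface, and $R_I=0$ gives the Rankine--Hugoniot conditions. Unless stated otherwise, our results hold for both values of $\sigma$.

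We define the reflection coefficients of the ends and the \emph{loss} by
\[
\beta_1:=\frac{R_a-Z_1}{R_a+Z_1},\quad \beta_2:=\frac{R_b-Z_2}{R_b+Z_2},\quad
\delta:=\frac{R_I}{Z_1+Z_2}+2-|\beta_1|-|\beta_2|,
\]
with $\beta_i=1$ for an infinite resistance. The system is \emph{lossless} if $\delta=0$. We always assume $\delta\le\frac12$.

A \emph{solution} on $[s,\infty)$ is a function $x\in\mathcal C([s,\infty),X)$ that satisfies \eqref{eq:pde} in the sense of distributions on both sides of the interface, and \eqref{eq:interface}--\eqref{eq:boundary} for almost every $t$. The traces exist because the characteristic variables are constant along lines transversal to the boundary and to the interface.

\subsection{A Reformulation as a Difference Equation}

Put
\[
\kappa_1:=\frac1{c_1},\qquad\kappa_2:=-\frac1{c_2},\qquad \tau_1:=-\frac{2a}{c_1},\qquad\tau_2:=\frac{2b}{c_2}.
\]
A signal that leaves the interface into medium $i$ at time $t$ comes back at the time $F_i(t)$ determined by
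\begin{equation}\label{eq:return}
F_i(t)-t=\tau_i+\kappa_i\big(l(t)+l(F_i(t))\big).
\end{equation}
With $h_i^\pm(t):=t\pm\kappa_il(t)$, this reads $h_i^-\circ F_i=h_i^++\tau_i$. Hence the \emph{return maps} $F_i$ are increasing real-analytic diffeomorphisms of $\R$, and
\begin{equation}\label{eq:doppler}
F_i'(t)=\frac{1+\kappa_i\dot l(t)}{1-\kappa_i\dot l(F_i(t))},\qquad d\le F_i(t)-t\le D
\end{equation}
for some $0<d\le D$. These constants can be chosen uniformly on $\mathcal H$. The return maps of $l_r$ are $F_i(r+\cdot)-r$. If motions converge in $\mathcal H$, then their return maps converge locally in $\mathcal C^1$.

A \emph{trip} is a pair $(i,r)\in\{1,2\}\times\R$. It starts at time $r$ and ends at time $F_i(r)$. The trips in progress at time $t$ form the set
\[
\Sigma_t:=\{(i,r): r\le t<F_i(r)\},\qquad 2d\le|\Sigma_t|\le 2D.
\]
For $B\in\R^{2\times2}$ and $\alpha\in\R$, consider the equation
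\begin{equation}\label{eq:difference}
u(r)=B\tilde u(r)\quad (r>s),\qquad \tilde u_i:=\big((F_i^{-1})'\big)^{\alpha}\,u_i\circ F_i^{-1}.
\end{equation}
We identify $u_i(r)$ with $u(i,r)$. Given $u|_{\Sigma_s}\in L^2(\Sigma_s)$, this equation is solved uniquely in steps of length $d$. Its propagator
\[
M_{B,\alpha}(t,s)\colon L^2(\Sigma_s)\to L^2(\Sigma_t),\qquad u|_{\Sigma_s}\mapsto u|_{\Sigma_t},
\]
is bounded, and the solution satisfies
\begin{equation}\label{eq:balance}
\|u\|_{\Sigma_t}^2-\|u\|_{\Sigma_s}^2=\int_s^t|B\tilde u|^2\,dr-\sum_{i=1}^2\int_{F_i^{-1}(s)}^{F_i^{-1}(t)}u_i^2\,dr .
\end{equation}
The physical system corresponds to $M:=M_{S,\sigma}$, where
\begin{equation}\label{eq:S}
S:=\Big(I_2-\frac{2\xi\xi^\top}{Z_1+Z_2+R_I}\Big)\dg(\beta_1,\beta_2),\qquad \xi:=\big(\sqrt{Z_1},-\sqrt{Z_2}\big)^\top .
\end{equation}
The matrix $S$ is a contraction, and it is orthogonal if $\delta=0$.

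\begin{proposition}\label{prop:wellposed}
For all $s\in\R$ and $x_0\in X$, the system \eqref{eq:pde}--\eqref{eq:boundary} has a unique solution $x(t)=U(t,s)x_0$ with $x(s)=x_0$. There are isomorphisms $\Phi(t)\colon X\to L^2(\Sigma_t)$, bounded together with their inverses uniformly in $t$ and in $\delta\le\frac12$, such that
\[
U(t,s)=\Phi(t)^{-1}M(t,s)\Phi(s).
\]
\end{proposition}

\begin{proof}
In medium $i$, the waves that leave and approach the interface are
\[
o_i:=\tfrac12\big(Z_i^{-1/2}p+(-1)^iZ_i^{1/2}v\big),\qquad n_i:=\tfrac12\big(Z_i^{-1/2}p-(-1)^iZ_i^{1/2}v\big).
\]
Since $l$ is subsonic, each characteristic line meets the domain of medium $i$ in an interval. Thus \eqref{eq:pde} says that $o_i=\phi_i(t+\kappa_iz)$ for some locally square integrable $\phi_i$, and that $n_i$ is a function of $t-\kappa_iz$. Condition \eqref{eq:boundary} says that $n_i=\beta_io_i$ at the end point. As $|\beta_i|\ge\frac12$, we can extend $\phi_i$ to the left in a unique way so that
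\[
n_i(z,t)=\beta_i\phi_i(t-\kappa_iz-\tau_i)
\]
throughout medium $i$. The state at time $t$ then corresponds bijectively to the restrictions of the $\phi_i$ to
\[
\big(h_i^-(t)-\tau_i,\,h_i^+(t)\big)=h_i^+\big((F_i^{-1}(t),t)\big).
\]
Put $u_i:=(\dot h_i^+)^\sigma\,\phi_i\circ h_i^+$ and $\Phi(t)x(t):=u|_{\Sigma_t}$. The bounds on $\Phi(t)^{\pm1}$ follow because $\dot h_i^+$ and $|\beta_i|$ are bounded above and below.

With $\alpha=\sigma$ in \eqref{eq:difference}, formula \eqref{eq:doppler} gives
\[
w_i(t):=\dot h_i^-(t)^\sigma\, n_i(l(t),t)=\beta_i\tilde u_i(t).
\]
The interface traces are $p_i=Z_i^{1/2}(u_i+w_i)$ and $v_i=(-1)^iZ_i^{-1/2}(u_i-w_i)$. Hence \eqref{eq:interface} is equivalent to
\[
u=w-f_I\xi,\qquad (Z_1+Z_2+R_I)f_I=2\xi^\top w,
\]
that is, to $u=S\tilde u$. Conversely, a solution of this equation defines a solution $x$ by the formulas above. It is continuous in $X$ because translations are continuous in $L^2$. \qed
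\end{proof}

We measure growth by the exponent
\[
\lambda:=\limsup_{t\to\infty}\frac1t\log\|U(t,0)\|.
\]
If $\lambda>\gamma$, then the Banach--Steinhaus theorem shows that $e^{-\gamma t}U(t,0)x_0$ is unbounded for all $x_0$ in a dense $G_\delta$-subset of $X$. In the same way, if $\|U(t,0)\|$ is unbounded, then so are the solutions for a dense $G_\delta$-set of initial states.

The easy half of the main theorem holds in every geometry.

\begin{lemma}\label{lem:upper}
If $l$ is not persistent, then $\lambda\le0$.
\end{lemma}

\begin{proof}
Let $I_j:=[jd-D,jd+d]$ and $m_j:=\max_{I_j}|\dot l|$. For $s=jd\le t\le s+d$, \eqref{eq:balance} and \eqref{eq:doppler} give
\[
\|u\|_{\Sigma_t}^2-\|u\|^2_{\Sigma_s}\le\sum_{i=1}^2\int_{F_i^{-1}(s)}^{F_i^{-1}(t)}\big((F_i')^{1-2\sigma}-1\big)u_i^2\,dr\le Cm_j\|u\|^2_{\Sigma_s}.
\]
Hence $\log\|M(t,0)\|\le C\sum_{0\le j\le t/d}m_j$. Since $\dot l$ and $\ddot l$ are bounded, we have $m_j^3\le C\int_{I_j}\dot l^2$. If $l$ is not persistent, the sum is therefore $o(t)$ by H\"older's inequality. \qed
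\end{proof}

\section{Comparison with a Dissipative System}\label{sec:comparison}

In this section, we show that in the absence of interference the lossless system grows at least as fast as a certain contractive system decays.

\subsection{Rays and Their Energy}

A \emph{ray} from $\Sigma_s$ to $\Sigma_t$, where $s\le t$, is a sequence $\ray=(e_0,\dots,e_n)$ of trips $e_m=(i_m,r_m)$ with $n\ge0$, $e_0\in\Sigma_s$, $e_n\in\Sigma_t$ and $r_{m+1}=F_{i_m}(r_m)$. Necessarily $n\le1+(t-s)/d$. We put
\[
B_\ray:=\prod_{m=0}^{n-1}B_{i_{m+1}i_m},\qquad J_\ray:=\prod_{m=0}^{n-1}F_{i_m}'(r_m)=\frac{dr_n}{dr_0}.
\]
Iteration of \eqref{eq:difference} and a change of variables yield
\begin{equation}\label{eq:raysum}
\begin{split}
(M_{B,\alpha}(t,s)u)(e)&=\sum_{\ray\text{ ending in }e}B_\ray J_\ray^{-\alpha}u(e_0),\\
(M_{B,\alpha}(t,s)^*w)(e)&=\sum_{\ray\text{ starting in }e}B_\ray J_\ray^{1-\alpha}w(e_n).
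\end{split}
\end{equation}

We say that $l$ has \emph{simple rays} in a given geometry if distinct words $(j_1,\dots,j_n)\in\{1,2\}^n$, $n\ge0$, define distinct maps $F_{j_1}\circ\dots\circ F_{j_n}$. A stationary interface does not have simple rays, since its return maps commute.

\begin{lemma}\label{lem:pulse}
Let $l$ have simple rays, and let $s\le t$. Then
\begin{align*}
\|M(t,s)\|^2&\ge\sum_{\ray\text{ starting in }e}S_\ray^2\,J_\ray^{-1}&&\text{for almost every }e\in\Sigma_s,\text{ if }\sigma=1,\\
\|M(t,s)\|^2&\ge\sum_{\ray\text{ ending in }e}S_\ray^2\,J_\ray&&\text{for almost every }e\in\Sigma_t,\text{ if }\sigma=0.
\end{align*}
\end{lemma}

\begin{proof}
Let $\sigma=1$ and $e=(i,r)\in\Sigma_s$. Distinct analytic maps agree only on a discrete set. After discarding countably many $r$, we may thus assume that the images of $r$ under all words are pairwise distinct and different from $s$ and $t$. Let $u$ be the normalized indicator function of a short interval around $e$. The rays from all points of this interval have the same finitely many index sequences, and the corresponding terms in \eqref{eq:raysum} have disjoint supports in $\Sigma_t$. As the interval shrinks, the squared norm of the term belonging to $\ray$ tends to $S_\ray^2J_\ray^{-2}J_\ray$. This proves the first inequality.

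For $\sigma=0$, we apply the same argument to $M(t,s)^*$ and to the inverses of the words. The squared norm of a term now tends to $S_\ray^2J_\ray^2J_\ray^{-1}$. \qed
\end{proof}

Let $\varrho:=(Z_2-Z_1)/(Z_1+Z_2)$, so that $0<\varrho^2<1$ by \ref{A1}. In the lossless case, the squares of the entries of $S$ form the doubly stochastic matrix
\[
\Pi:=\begin{bmatrix}\varrho^2&1-\varrho^2\\1-\varrho^2&\varrho^2\end{bmatrix}.
\]
The \emph{comparison system} is \eqref{eq:difference} with $B=\Pi$ and $\alpha=\frac12$. Its propagator $K:=M_{\Pi,1/2}$ depends neither on $\sigma$ nor on the losses. By \eqref{eq:balance}, its solutions $\chi$ satisfy
\begin{equation}\label{eq:dissipation}
\|\chi\|_{\Sigma_t}^2=\|\chi\|_{\Sigma_s}^2-2\varrho^2(1-\varrho^2)\int_s^t(\tilde\chi_1-\tilde\chi_2)^2\,dr .
\end{equation}
In particular, every $K(t,s)$ is a contraction.

\begin{proposition}\label{prop:comparison}
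There are $\delta_1,C_1>0$, depending only on $Z_1$ and $Z_2$, with the following property. If $l$ has simple rays and $\delta\le\delta_1$, then for all $s\le t$
\begin{equation}\label{eq:comparison}
\|M(t,s)\|\,\langle K(t,s)\one,\one\rangle\ge 2d\,e^{-C_1\delta(1+(t-s)/d)}.
\end{equation}
In particular,
\begin{equation}\label{eq:comparison2}
\|U(t,s)\|\ge c\,e^{-C_1\delta(t-s)/d}\,\|K(t,s)\|^{-1}.
\end{equation}
\end{proposition}

\begin{proof}
The entries of $\Pi$ are positive. By \eqref{eq:S}, we can therefore choose $\delta_1$ and $C_1$ so that $S_{ji}^2\ge e^{-2C_1\delta}\Pi_{ji}$ for $\delta\le\delta_1$. Then $S_\ray^2\ge\vartheta^2\Pi_\ray$ for every ray, where $\vartheta:=e^{-C_1\delta(1+(t-s)/d)}$. Since $\Pi$ is doubly stochastic, the numbers $\Pi_\ray$ sum to one over the rays starting in a given trip, and also over the rays ending in a given trip.

Let $\sigma=1$. Jensen's inequality for $y\mapsto y^{-1/2}$ and Lemma~\ref{lem:pulse} give, almost everywhere on $\Sigma_s$,
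\[
K(t,s)^*\one=\sum\Pi_\ray J_\ray^{1/2}\ge\Big(\sum\Pi_\ray J_\ray^{-1}\Big)^{-1/2}\ge\frac{\vartheta}{\|M(t,s)\|}.
\]
For $\sigma=0$ we obtain, almost everywhere on $\Sigma_t$,
\[
K(t,s)\one=\sum\Pi_\ray J_\ray^{-1/2}\ge\Big(\sum\Pi_\ray J_\ray\Big)^{-1/2}\ge\frac{\vartheta}{\|M(t,s)\|}.
\]
In both cases \eqref{eq:comparison} follows by integration. For \eqref{eq:comparison2}, use Proposition~\ref{prop:wellposed} and $\langle K(t,s)\one,\one\rangle\le2D\|K(t,s)\|$. \qed
\end{proof}

\subsection{Decay of the Comparison System}

An \emph{invariant measure} of a motion, in a given geometry, is a nonzero locally finite Borel measure on $\R$ that is preserved by both return maps. Such measures are the only obstruction to the decay of $K$.

\begin{lemma}\label{lem:decay}
Let $k\in\mathcal H$.
\begin{enumerate}[label=(\roman*)]
\item If $k$ has no invariant measure, then there are an open neighborhood $\mathcal O$ of $k$ in $\mathcal H$ and constants $R>0$, $q\in(0,1)$ such that $\|K(r+R,r-R)\|\le q$ whenever $l_r\in\mathcal O$.
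\item If $l_{r_n}\to k$ for some $r_n\to\infty$, and $\inf_{t\ge0}\langle K(t,0)\one,\one\rangle>0$, then $k$ has an absolutely continuous invariant measure.
\end{enumerate}
\end{lemma}

\begin{proof}
We write $F_i^n$ and $F_i^\infty$ for the return maps of $l_{r_n}$ and $k$.

(i) Otherwise there are $r_n$ with $l_{r_n}\to k$ and $\|K(r_n+n,r_n-n)\|\to1$. After a translation, we obtain solutions $\chi^n$ of the comparison system of $l_{r_n}$ whose norm is $1$ at time $-n$ and tends to $1$ at time $n$. By \eqref{eq:dissipation}, $\tilde\chi_1^n-\tilde\chi_2^n\to0$ in $L^2_{\rm loc}(\R)$. The functions $\chi_1^n,\chi_2^n$ are convex combinations of $\tilde\chi^n_1,\tilde\chi^n_2$. Hence these four sequences are bounded in $L^2_{\rm loc}(\R)$, and their differences tend to zero there. Along a subsequence, their squares converge vaguely to one and the same locally finite measure $\mu$.

The norm of $\chi^n$ at time $0$ tends to $1$, so $2\mu([-D,0])\ge1$. The measure $(\tilde\chi_i^n)^2dr$ is the image of $(\chi_i^n)^2dr$ under $F_i^n$, and $F_i^n\to F_i^\infty$ locally uniformly, with displacements bounded by $D$. Thus $\mu$ is an invariant measure of $k$, a contradiction.

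(ii) Let $\chi\ge0$ be the solution with $\chi|_{\Sigma_0}=\one$, and let $\chi^n:=\chi(r_n+\cdot)$. By \eqref{eq:dissipation}, $\tilde\chi_1-\tilde\chi_2\in L^2(0,\infty)$. As in (i), the sequences $\chi_i^n,\tilde\chi_i^n$ are bounded in $L^2_{\rm loc}(\R)$, and their differences tend to zero. Along a subsequence they have a common weak limit $f$. It is nonzero, because
\[
\int_{-D}^0(\chi_1^n+\chi_2^n)\,dr\ge\langle K(r_n,0)\one,\one\rangle .
\]
For continuous $\varphi$ of compact support, we pass to the limit in
\[
\int\tilde\chi_i^n\varphi\,dr=\int\chi_i^n\,\big((F_i^n)'\big)^{1/2}\,\varphi\circ F_i^n\,dr .
\]
This gives $f=((F_i^\infty)')^{1/2}f\circ F_i^\infty$ for $i=1,2$. Hence $f^2dr$ is an invariant measure of $k$. \qed
\end{proof}

\section{Exponential Instability}\label{sec:instability}

It remains to show that, for a given motion and almost every geometry, rays are simple and invariant measures do not exist. For the first property, we continue the return maps analytically to a waveguide of length zero.

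\begin{lemma}\label{lem:simple}
A nonconstant motion has simple rays in almost every geometry.
\end{lemma}

\begin{proof}
Equation \eqref{eq:return} defines diffeomorphisms $F_i$ for all $(\tau_1,\tau_2)\in\R^2$, and every word is a real-analytic function of $(t,\tau_1,\tau_2)\in\R^3$. The zero set of a nonzero real-analytic function is a null set, and there are countably many pairs of words. By Fubini's theorem, it suffices to show that two distinct words $g,g'$ do not agree on all of $\R^3$.

Suppose that they do. After cancelling common outer letters, we may assume that the outermost letter of $g$ is $F_i$, while $g'$ is empty or has the outermost letter $F_j$, $j\ne i$.

Fix $t_0\in\R$, and put $y:=\dot l(t_0)$. For the parameters $\tau_m=-2\kappa_ml(t_0)$, $m=1,2$, both return maps fix $t_0$, and at this point
\[
\frac{\partial F_m}{\partial t}=\mu_m(y):=\frac{1+\kappa_my}{1-\kappa_my},\qquad \frac{\partial F_m}{\partial\tau_m}=\frac1{1-\kappa_my}.
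\]
By the chain rule,
\begin{equation}\label{eq:rational}
(1-\kappa_iy)\frac{\partial}{\partial\tau_i}\big(F_{j_1}\circ\dots\circ F_{j_n}\big)=\sum_{m:\,j_m=i}\mu_{j_1}(y)\cdots\mu_{j_{m-1}}(y).
\end{equation}
Since $l$ is bounded and nonconstant, $y$ ranges over a nondegenerate interval as $t_0$ varies. The right-hand sides of \eqref{eq:rational} for $g$ and $g'$ are therefore the same rational function of $y$.

We evaluate this function at $y=-1/\kappa_i$. There $\mu_i=0$ and
\[
\mu_j=\frac{\kappa_i-\kappa_j}{\kappa_i+\kappa_j}.
\]
This number is finite because $c_1\ne c_2$, and $|\mu_j|>1$ because $\kappa_1\kappa_2<0$. The value for $g$ is $1$. The value for $g'$ is $0$ if $F_i$ does not occur in $g'$, and otherwise it is $\mu_j^N$ for some $N\ge1$. This is a contradiction. \qed
\end{proof}

We turn to invariant measures. For positive integers $N_1,N_2$, define
\[
q_{N_1,N_2}(\zeta):=\kappa_1(1+\zeta^{N_1})(\zeta^{N_2}-1)-\kappa_2(1+\zeta^{N_2})(\zeta^{N_1}-1).
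\]
The leading coefficient is $\kappa_1-\kappa_2\ne0$. Let $\mathcal G$ be the multiplicative group generated by the roots of modulus one of all these polynomials. It is countable and depends only on $c_1,c_2$. Let $Y\subset\ell^\infty(\Z)$ be the linear span of the sequences $(\zeta^m)_{m\in\Z}$, $\zeta\in\mathcal G$. This is a separable subalgebra of $\ell^\infty(\Z)$.

\begin{lemma}\label{lem:support}
Let $k$ be a motion with simple rays and with an invariant measure $\mu$. Then $\supp\mu$ is contained in the discrete set $\{F_1\circ F_2=F_2\circ F_1\}$. Moreover, there are positive integers $N_1,N_2$ and real sequences $\theta,y\in Y$ such that
\begin{equation}\label{eq:sampling}
k(m\Delta+\theta_m)=y_m\quad\text{for all }m\in\Z,
\end{equation}
where
\begin{equation}\label{eq:Delta}
\Delta=\frac{2(b-a)}{c_1N_1+c_2N_2}.
\end{equation}
\end{lemma}

\begin{proof}
The first claim follows from the standard argument with translation numbers, see \cite{Navas}. For $g$ in the group generated by $F_1,F_2$, the signed $\mu$-measure of the half-open interval from $t$ to $g(t)$ does not depend on $t$, and it is additive in $g$. It thus vanishes for the commutator $g=(F_2\circ F_1)^{-1}\circ F_1\circ F_2$. If $g(t)\ne t$, then the open interval between $g^{-1}(t)$ and $g(t)$ is a neighborhood of $t$ of measure zero. Hence $g$ fixes $\supp\mu$ pointwise. The fixed points of $g$ form a discrete set, since $g$ is analytic and is not the identity.

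The support is invariant under $F_1^{\pm1}$ and $F_2^{\pm1}$. It is therefore an increasing sequence $(t_m)_{m\in\Z}$, and $F_i(t_m)=t_{m+N_i}$ for some integers $N_i\ge1$. Keeping only the indices divisible by $\gcd(N_1,N_2)$, we may assume that $N_1$ and $N_2$ are coprime. Put $y_m:=k(t_m)$, and let $E$ be the shift on sequences. Then \eqref{eq:return} becomes the \emph{linear} system
\begin{equation}\label{eq:linear}
(E^{N_i}-1)t=\tau_i+\kappa_i(1+E^{N_i})y,\qquad i=1,2.
\end{equation}
Elimination of $t$ gives $q_{N_1,N_2}(E)y=0$. As $y$ is bounded on $\Z$, it has the form
\[
y_m=\bar y+\sum_\zeta \hat y_\zeta\,\zeta^m,
\]
where $\zeta$ runs through the roots of $q_{N_1,N_2}$ with $|\zeta|=1$ and $\zeta\ne1$. None of these satisfies $\zeta^{N_1}=1$, since $q_{N_1,N_2}(\zeta)=0$ would then force $\zeta^{N_2}=1$. So we can define the real sequence
\[
\theta_m:=\kappa_1\sum_\zeta\frac{1+\zeta^{N_1}}{\zeta^{N_1}-1}\,\hat y_\zeta\,\zeta^m .
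\]
Because $q_{N_1,N_2}(\zeta)=0$, it satisfies $(E^{N_i}-1)\theta=\kappa_i(1+E^{N_i})(y-\bar y)$ for both values of $i$. Thus $(E^{N_i}-1)(t-\theta)=\tau_i+2\kappa_i\bar y$. By coprimality, $t_m-\theta_m=m\Delta+\text{const}$, with $N_i\Delta=\tau_i+2\kappa_i\bar y$. Multiplying the last identity by $c_i$ and summing over $i$, we obtain \eqref{eq:Delta}. Adding the constant to $\theta$ gives \eqref{eq:sampling}. \qed
\end{proof}

The space $Y$ does not depend on the geometry, whereas the spacing $\Delta$ does. This is what makes \eqref{eq:sampling} exceptional.

\begin{lemma}\label{lem:null}
Let $k$ be a motion with $\eta:=\limsup_{t\to\infty}\osc_{[t,t+1]}k>0$. Then, in almost every geometry, $k$ has no invariant measure.
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:simple} and~\ref{lem:support}, it suffices to show that the numbers $\Delta>0$ for which \eqref{eq:sampling} holds with some real $\theta,y\in Y$ form a null set. Since $Y$ is separable and $k$ is Lipschitz continuous, these numbers are covered by countably many Borel sets of the form
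\[
A=\big\{\Delta>0:\ |k(m\Delta+\theta^0_m)-y_m^0|\le\eta/4\text{ for all }m\in\Z\big\},
\]
with bounded real sequences $\theta^0,y^0$.

Suppose that one such set has a Lebesgue density point $\Delta_0>0$. For large $t$, let $m:=\lfloor t/\Delta_0\rfloor$. The map $r\mapsto(r-\theta_m^0)/m$ sends $[t,t+1]$ to an interval of length $1/m$ at distance $O(1/m)$ from $\Delta_0$. Hence $|k(r)-y_m^0|\le\eta/4$ for all $r\in[t,t+1]$ outside a set whose measure tends to zero as $t\to\infty$. By Lipschitz continuity, $\osc_{[t,t+1]}k\le\eta/2+o(1)$. This contradicts the definition of $\eta$. \qed
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let \ref{A1}--\ref{A2} hold, and let $\sigma\in\{0,1\}$. There is a null set $\mathcal E\subset\R^2$, depending only on $l$, $c_1$ and $c_2$, such that the following holds for every geometry $(a,b)\notin\mathcal E$.
\begin{enumerate}[label=(\roman*)]
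\item If the system is lossless, then $\lambda>0$ if and only if $l$ is persistent in the sense of \eqref{eq:persistent}.
\item If $l$ is persistent, then there are $\gamma,\delta_0>0$ such that $\lambda\ge\gamma$ whenever $\delta\le\delta_0$.
\item If the system is lossless and $\sup_{t\ge0}\|U(t,0)\|<\infty$, then $\dot l(t)\to0$ as $t\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assertion (i) follows from (ii) and Lemma~\ref{lem:upper}. For (ii) and (iii) we may assume that $l$ is nonconstant. We first put into $\mathcal E$ the geometries in which $l$ does not have simple rays. They form a null set by Lemma~\ref{lem:simple}.

(ii) Choose $T_n\to\infty$ along which the averages in \eqref{eq:persistent} have a positive limit. Let $\mathbb P_n$ be the image of the uniform distribution on $[0,T_n]$ under $r\mapsto l_r$. Passing to a subsequence, we may assume that $\mathbb P_n$ converges weakly to a probability measure $\mathbb P$ on $\mathcal H$. This measure is invariant under translations, and
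\[
\int_{\mathcal H}\dot k(0)^2\,d\mathbb P(k)>0.
\]
By the Poincar\'e recurrence theorem, $\mathbb P$-almost every $k$ is the limit of translates $k_{r_n}$ with $r_n\to\infty$. We can therefore fix a nonconstant $k\in\supp\mathbb P$ with this property. It satisfies the hypothesis of Lemma~\ref{lem:null}, and it was chosen without reference to $a$ and $b$. We add to $\mathcal E$ the null set of geometries in which $k$ has an invariant measure.

Let $(a,b)\notin\mathcal E$, and take $\mathcal O$, $R$ and $q$ from Lemma~\ref{lem:decay}(i). Since $\mathcal O$ is open and meets $\supp\mathbb P$,
\[
\liminf_{n\to\infty}\frac1{T_n}\big|\{r\in[0,T_n]:l_r\in\mathcal O\}\big|\ge\mathbb P(\mathcal O)>0.
\]
For large $n$, the interval $[0,T_n]$ thus contains at least $cT_n$ disjoint intervals $[r-R,r+R]$ with $l_r\in\mathcal O$. As $K$ is an evolution family of contractions, we get $\|K(T_n,0)\|\le q^{cT_n}$. Now \eqref{eq:comparison2} gives
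\[
\lambda\ge c\log(1/q)-C_1\delta/d\qquad\text{for }\delta\le\delta_1,
\]
where $c$ and $q$ do not depend on the losses. This proves (ii).

(iii) Suppose that $\dot l(t)\not\to0$. Then there are $r_n\to\infty$ and a nonconstant $k'\in\mathcal H$ with $l_{r_n}\to k'$. We add to $\mathcal E$ the null set of geometries in which $k'$ does not have simple rays. Let $(a,b)\notin\mathcal E$ and $\delta=0$. If $\|U(t,0)\|$ were bounded, then \eqref{eq:comparison} and Lemma~\ref{lem:decay}(ii) would yield an absolutely continuous invariant measure of $k'$. Its support would be discrete by Lemma~\ref{lem:support}, which is impossible. \qed
\end{proof}

The order of the quantifiers in Theorem~\ref{thm:main} matters. Every geometry is exceptional for some persistent motions, whose graphs are trochoids.

\begin{proposition}\label{prop:trochoid}
For all $a<b$ there is a nonconstant periodic motion for which $(a,b)$ is a geometry and the lossless system satisfies $\sup_{t\ge s}\|U(t,s)\|<\infty$.
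\end{proposition}

\begin{proof}
After a shift of $z$ we have $a<0<b$, so that $\tau_1,\tau_2>0$. The function
\[
\nu\mapsto\kappa_1\cot(\nu\tau_1/2)-\kappa_2\cot(\nu\tau_2/2)
\]
decreases from $+\infty$ to $-\infty$ between consecutive poles. Let $\nu>0$ be one of its zeros, and let $A$ be the common value of $\kappa_i\cot(\nu\tau_i/2)$, $i=1,2$. For small $\eps>0$, the formulas
\[
h(\theta):=\theta+\eps A\sin\nu\theta,\qquad l(h(\theta)):=\eps\cos\nu\theta
\]
define a diffeomorphism $h$ and a nonconstant periodic motion $l$. The addition theorems give
\[
h(\theta+\tau_i)-h(\theta)=\tau_i+\eps\kappa_i\big(\cos\nu\theta+\cos\nu(\theta+\tau_i)\big),
\]
that is, $F_i(h(\theta))=h(\theta+\tau_i)$. Hence $w:=(h')^\sigma\,u\circ h$ solves
\[
w(\theta)=S\big(w_1(\theta-\tau_1),w_2(\theta-\tau_2)\big)^\top.
\]
Since $S$ is orthogonal, $\sum_i\int_{\theta-\tau_i}^\theta w_i^2$ is constant. This quantity is equivalent to $\|u\|^2_{\Sigma_{h(\theta)}}$, uniformly in $\theta$. \qed
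\end{proof}

\section{Finite Sums of Harmonic Motions}\label{sec:harmonic}

Theorem~\ref{thm:main} does not tell whether a particular geometry is exceptional. We now obtain such information for motions of the form
\begin{equation}\label{eq:trig}
l(t)=\sum_{\nu\in\mathcal F}\hat l_\nu\,e^{\ii\nu t},\qquad \hat l_{-\nu}=\overline{\hat l_\nu}\ne0,
\end{equation}
where $\mathcal F=-\mathcal F$ is a nonempty finite subset of $\R\setminus\{0\}$. The frequencies need not be commensurable, and the amplitudes need not be small. The mean position has been placed at $z=0$, so that $\tau_i>0$ is the round-trip time in medium $i$ for the interface at rest. We call medium $i$ \emph{antiresonant} if
\[
l(t+\tau_i)=-l(t)\quad\text{for all }t\in\R,
\]
that is, if $\nu\tau_i$ is an odd multiple of $\pi$ for every $\nu\in\mathcal F$. By \eqref{eq:return}, and because $l$ has mean zero, this holds if and only if $F_i$ is a translation.

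We use the following case of Ax's theorem \cite{Ax}. \emph{If $m\ge1$ and $f_1,\dots,f_m$ are germs of holomorphic functions of one variable that are linearly independent over $\Q$ modulo constants, then}
\begin{equation}\label{eq:Ax}
\trdeg_\C\C(f_1,\dots,f_m,e^{f_1},\dots,e^{f_m})\ge m+1.
\end{equation}

\begin{lemma}\label{lem:free}
Let $l$ be a motion of the form \eqref{eq:trig}, and assume that neither medium is antiresonant. Then $F_1$ and $F_2$ freely generate a free group. In particular, $l$ has simple rays.
\end{lemma}

\begin{proof}
We show that no nonempty reduced word in $F_1^{\pm1},F_2^{\pm1}$ is a translation. Otherwise, let $F_{i_n}^{\epsilon_n}\circ\dots\circ F_{i_1}^{\epsilon_1}$, $\epsilon_j=\pm1$, be a shortest such word. By assumption, $n\ge2$. Define analytic functions of $t$ by $t_0:=t$ and $t_j:=F_{i_j}^{\epsilon_j}(t_{j-1})$. Then $t_n=t+\theta$ for a constant $\theta$. With $\alpha_j:=\epsilon_j\kappa_{i_j}$, equation \eqref{eq:return} gives
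\begin{equation}\label{eq:edge}
t_j-t_{j-1}=\epsilon_j\tau_{i_j}+\alpha_j\big(l(t_{j-1})+l(t_j)\big).
\end{equation}
Summing over $j$, we find
\begin{equation}\label{eq:relation}
\alpha_1l(t)+\alpha_nl(t+\theta)+\sum_{j=1}^{n-1}(\alpha_j+\alpha_{j+1})\,l(t_j)=\text{const}.
\end{equation}
Here $\alpha_j+\alpha_{j+1}\ne0$, because the word is reduced and $|\kappa_1|\ne|\kappa_2|$.

By minimality, $t_j-t_{j'}$ is nonconstant for $0\le j'<j\le n-1$. Moreover, each $t_j-t$ is bounded on $\R$. Hence the functions
\[
\ii\nu t_j,\qquad \nu\in\mathcal F,\quad 0\le j\le n-1,
\]
are nonconstant and pairwise distinct modulo constants. The additive group that they generate modulo constants is finitely generated and torsion-free. Let $f_1,\dots,f_m$ be integer combinations of these functions that form a basis of this group.

Up to nonzero constant factors, the functions $e^{\ii\nu t_j}$ are then distinct nonconstant Laurent monomials in $e^{f_1},\dots,e^{f_m}$. Thus \eqref{eq:relation} is a polynomial relation, and it is nontrivial because of the terms with $j=1$. The field $\mathbb K:=\C(e^{f_1},\dots,e^{f_m})$ therefore has transcendence degree at most $m-1$. By \eqref{eq:edge}, the functions $t_0,\dots,t_{n-1}$ belong to $\mathbb K(t)$, and so do $f_1,\dots,f_m$. The left-hand side of \eqref{eq:Ax} is then at most $m$, a contradiction. \qed
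\end{proof}

\begin{theorem}\label{thm:harmonic}
Let \ref{A1} hold, let $\sigma\in\{0,1\}$, and let $l$ be a motion of the form \eqref{eq:trig}. There is a countable set $\mathcal X\subset\R$, depending only on $\mathcal F$, $c_1$ and $c_2$, such that the following holds for every geometry in which neither medium is antiresonant.
\begin{enumerate}[label=(\roman*)]
\item If the system is lossless, then $\sup_{t\ge0}\|U(t,0)\|=\infty$.
\item If $b-a\notin\mathcal X$, then there are $c,\gamma,\delta_0>0$ such that
\[
\|U(t,s)\|\ge c\,e^{\gamma(t-s)}\qquad\text{for all }t\ge s\text{ and }\delta\le\delta_0.
\]
\end{enumerate}
If $l$ has period $T$, one can take $\mathcal X=T(\Q c_1+\Q c_2)$.
\end{theorem}

\begin{proof}
The rays are simple by Lemma~\ref{lem:free}. Since $l$ is almost periodic, the set $\{r:l_r\in\mathcal O\}$ has bounded gaps for every neighborhood $\mathcal O$ of $l$ in $\mathcal H$.

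(i) There are $r_n\to\infty$ with $l_{r_n}\to l$. If $\|U(t,0)\|$ were bounded, \eqref{eq:comparison} and Lemma~\ref{lem:decay}(ii) would give an absolutely continuous invariant measure of $l$. This contradicts Lemma~\ref{lem:support}.

(ii) If $l$ has no invariant measure, then Lemma~\ref{lem:decay}(i) with $k=l$ yields $\|K(t,s)\|\le Ce^{-2\gamma(t-s)}$ for some $\gamma>0$. The claim then follows from \eqref{eq:comparison2}. It remains to find the lengths for which an invariant measure $\mu$ can exist.

If it does, \eqref{eq:sampling} reads
\[
y_m=\sum_{\nu\in\mathcal F}\hat l_\nu\,e^{\ii\nu m\Delta}e^{\ii\nu\theta_m}.
\]
Suppose that $e^{\ii(\nu-\nu')\Delta}\notin\mathcal G$ for all distinct $\nu,\nu'\in\mathcal F\cup\{0\}$. Fix $\nu_0\in\mathcal F$, multiply by $e^{-\ii\nu_0(m\Delta+\theta_m)}$, and take the Ces\`aro mean over $m$. The sequences $y_me^{-\ii\nu_0\theta_m}$ and $e^{\ii(\nu-\nu_0)\theta_m}$ lie in the uniform closure of $Y$. The product of such a sequence with $\zeta^m$ has mean zero if $|\zeta|=1$ and $\zeta\notin\mathcal G$. We obtain $\hat l_{\nu_0}=0$, a contradiction. So $\Delta$ lies in a countable set determined by $\mathcal F$ and $\mathcal G$. By \eqref{eq:Delta}, $b-a$ lies in a countable set $\mathcal X$ with the stated dependence.

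Finally, let $l$ have period $T$. The discrete set $\{F_1\circ F_2=F_2\circ F_1\}$ is then $T$-periodic, so $\supp\mu$ meets only finitely many classes modulo $T$. Let $t_1,\dots,t_N$ represent them. Each $F_i$ permutes these classes. Summing \eqref{eq:return} over the representatives gives integers $n_i$ with
\[
n_iT=N\tau_i+2\kappa_i\sum_{m=1}^Nl(t_m),\qquad i=1,2.
\]
Hence $2N(b-a)=T(n_1c_1+n_2c_2)$. \qed
\end{proof}

Antiresonance cannot simply be dropped from the hypotheses. If both media are antiresonant, then $F_i(t)=t+\tau_i$, and the lossless system is bounded by \eqref{eq:balance}.

\section{Example: Coupled Acoustic Waveguides}\label{sec:example}

In \cite[Section 5]{KMMW}, two acoustic waveguides are joined by a membrane of resistance $R_I$. The pressure vanishes at $z=a$, so that $R_a=0$, and there is a resistance $R_b$ at $z=b$. For constant densities $\rho_i$ and bulk moduli $B_i$, this is our model with $c_i=\sqrt{B_i/\rho_i}$ and $Z_i=\sqrt{B_i\rho_i}$. It is shown there that, for $R_I,R_b>0$, the system is exponentially stable for every fixed position of the membrane. We now let the interface vibrate with small amplitude and find a necessary amount of damping.

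Let $k=\sum_{\nu\in\mathcal F}\hat k_\nu e^{\ii\nu t}$ be a function of the form \eqref{eq:trig}, and let $a<0<b$. With $\varphi_i:=\nu\tau_i/2$, define
\begin{align*}
G(\nu)&:=c_1^{-1}\cos\varphi_1\sin\varphi_2+c_2^{-1}\sin\varphi_1\cos\varphi_2,\\
W(\nu)&:=4\varrho^4\sin^2\varphi_1\sin^2\varphi_2+(1-\varrho^2)^2\sin^2(\varphi_1+\varphi_2).
\end{align*}
If $\tau_1/\tau_2$ is irrational, then $W(\nu)>0$ for all $\nu\ne0$, and we put
\begin{equation}\label{eq:Gamma}
\Gamma:=4\varrho^2(1-\varrho^2)\sum_{\nu\in\mathcal F}\nu^2|\hat k_\nu|^2\,\frac{G(\nu)^2}{W(\nu)} .
\end{equation}

\begin{proposition}\label{prop:rate}
Let \ref{A1} hold and let $\sigma=1$. Assume that $\tau_1/\tau_2\notin\Q$ and that neither medium is antiresonant for $k$. Let $l=\eps k$, $R_a=0$, $R_I=\eps^2\hat R_I$ and $R_b=\eps^2\hat R_b$, with fixed $\hat R_I,\hat R_b\ge0$. Then, for all sufficiently small $\eps>0$,
\[
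\lambda\ge\frac{\eps^2}{\tau_1+\tau_2}\Big(\Gamma-\frac{2\hat R_I}{Z_1+Z_2}-\frac{2\hat R_b}{Z_2}\Big)-C\eps^3 .
\]
\end{proposition}

\begin{proof}
\emph{Step 1: A sufficient condition for growth.} For $\gamma\in\R$ and $\psi\colon\R\to\R^2$, put
\[
(\mathcal T\psi)_i(r):=\frac{e^{-2\gamma(F_i(r)-r)}}{F_i'(r)}\sum_{j=1}^2S_{ji}^2\,\psi_j(F_i(r)).
\]
Suppose that $\frac12\le\psi_i\le2$ and $\mathcal T\psi\ge\psi$ componentwise. Iterating this inequality along the rays from $e=(i,r_0)\in\Sigma_0$ until they reach $\Sigma_t$, we get
\[
\psi(e)\le\sum_{\ray\text{ starting in }e}S_\ray^2J_\ray^{-1}e^{-2\gamma(r_n-r_0)}\psi(e_n).
\]
Here $|r_n-r_0-t|\le D$. Lemmas~\ref{lem:free} and~\ref{lem:pulse} yield $\|M(t,0)\|^2\ge ce^{2\gamma t}$, so that $\lambda\ge\gamma$.

\emph{Step 2: The lossless expansion.} Let $(\mathcal L_\eps\psi)_i:=\big((\Pi\psi)_i\circ F_i\big)/F_i'$. By \eqref{eq:return},
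\[
F_i(r)=r+\tau_i+\eps\kappa_i\big(k(r)+k(r+\tau_i)\big)+\eps^2g_i(r)+O(\eps^3)
\]
in $\mathcal C^1$, uniformly on $\R$, with trigonometric polynomials $g_i$. On the frequency $\nu$, the operator $\mathcal L_0-I$ acts as the matrix $\dg(e^{\ii\nu\tau_1},e^{\ii\nu\tau_2})\Pi-I_2$. Its determinant is
\[
-2e^{\ii(\varphi_1+\varphi_2)}\big(2\varrho^2\sin\varphi_1\sin\varphi_2+\ii(1-\varrho^2)\sin(\varphi_1+\varphi_2)\big),
\]
of modulus $2\sqrt{W(\nu)}$. So this matrix is invertible for $\nu\ne0$. For $\nu=0$, its range consists of the vectors with zero sum, and is complementary to $\R\one$. Comparing powers of $\eps$, we therefore find real trigonometric polynomials $\eta,\eta^{(2)}$ with values in $\R^2$ and a number $\Gamma'$ such that $\psi:=\one+\eps\eta+\eps^2\eta^{(2)}$ satisfies
\begin{equation}\label{eq:quasi}
\mathcal L_\eps\psi=(1+\eps^2\Gamma')\psi+O(\eps^3)
\end{equation}
uniformly on $\R$. The equation of first order is
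\[
(\Pi\eta)_i(r+\tau_i)-\eta_i(r)=\kappa_i\big(\dot k(r)+\dot k(r+\tau_i)\big),
\]
and we take its solution with frequencies in $\mathcal F$. By Cramer's rule, the coefficient of $e^{\ii\nu r}$ in $\eta_1-\eta_2$ has modulus $2|\nu\hat k_\nu G(\nu)|/\sqrt{W(\nu)}$.

To identify $\Gamma'$, let $\langle\cdot\rangle$ denote the mean value on $\R$. A change of variables gives $\langle1/(\mathcal L_\eps\psi)_i\rangle=\langle1/(\Pi\psi)_i\rangle$. Hence \eqref{eq:quasi} implies
\[
\sum_i\langle1/(\Pi\psi)_i\rangle=(1-\eps^2\Gamma')\sum_i\langle1/\psi_i\rangle+O(\eps^3).
\]
We expand both sides and use that $\Pi$ preserves the sum of the components. This gives
\[
\Gamma'=\tfrac12\big\langle|\eta|^2-|\Pi\eta|^2\big\rangle=\varrho^2(1-\varrho^2)\big\langle(\eta_1-\eta_2)^2\big\rangle=\Gamma .
\]

\emph{Step 3: The losses.} Let $\gamma/\eps^2$ lie in a fixed bounded set, and put $V_{ij}:=e^{-2\gamma\tau_i}S_{ji}^2-\Pi_{ij}=O(\eps^2)$. Then $\mathcal T\psi=\mathcal L_\eps\psi+V\one+O(\eps^3)$. By \eqref{eq:S},
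\[
\bar V:=\tfrac12\sum_{i,j}V_{ij}=-\gamma(\tau_1+\tau_2)-\frac{2R_I}{Z_1+Z_2}-\frac{2R_b}{Z_2}+O(\eps^4).
\]
The vector $\bar V\one-V\one$ has zero sum, so it equals $(\Pi-I_2)w$ for a constant vector $w=O(\eps^2)$. Therefore
\[
\mathcal T(\psi+w)=(1+\eps^2\Gamma+\bar V)(\psi+w)+O(\eps^3).
\]
Let $\gamma$ be the asserted lower bound, with $C$ sufficiently large. Then $\psi+w$ satisfies the conditions of Step 1 for small $\eps$. \qed
\end{proof}

Thus, to leading order in the amplitude, stability requires
\[
\frac{2R_I}{Z_1+Z_2}+\frac{2R_b}{Z_2}\ge\eps^2\Gamma .
\]
Every frequency contributes a positive amount to \eqref{eq:Gamma}, except for the isolated zeros of $G$. These zeros are the frequencies of the trochoids in Proposition~\ref{prop:trochoid}.

\section{Conclusions and Remaining Questions}\label{sec:conclusions}

For two homogeneous media with different speeds and impedances, and for any subsonic motion that is bounded and holomorphic in a strip, we have characterized exponential growth of the lossless system in almost every geometry. The criterion involves only the mean square velocity of the interface. A persistent motion in a nonexceptional geometry therefore requires a strictly positive amount of damping, even when every frozen system is exponentially stable with arbitrarily small damping. In this respect the stationary theory of \cite{KMMW} does not carry over to moving interfaces.

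Our lower bounds are obtained from narrow pulses. They give growth for a dense $G_\delta$-set of finite-energy states, and we make no claim about the long-time behavior of an individual smooth solution. We have not treated equal wave speeds or spatially varying coefficients, and Theorem~\ref{thm:harmonic} leaves open the case in which exactly one medium is antiresonant. Analyticity is used to rule out interference and to make the supports of invariant measures discrete. For a merely smooth motion, different rays can coincide on intervals, and it would be interesting to know whether Theorem~\ref{thm:main} remains true in that class.

\end{document}
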